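\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Error Bound for\\ Semi-supervised Vertex Hunting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised vertex hunting (SSVH) recovers a simplex from noisy points, some of which carry labels equal to their barycentric coordinates after an unknown rescaling. Jiang and Ke proposed a spectral estimator and bounded its error. We give a short, elementary proof of their bound, using neither the Davis--Kahan theorem nor the Hanson--Wright inequality. The proof gives explicit constants, saves a factor $\sqrt{\log n}$, and allows unbounded noise levels and dependent noise coordinates. Their condition that the simplex is not thin must be imposed on the centered vertex matrix. We show by example that the theorem is false if this condition is read literally, without centering.
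\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral methods for network memberships and for topic models share a geometric step, known as vertex hunting (VH), which locates the corners of a simplex from a noisy point cloud \cite{mscore,topic}. Let $K\ge2$, and let $v_1,\ldots,v_K\in\R^d$ be affinely independent. The data are
\begin{equation}\label{model1}
x_i=\sum_{k=1}^K w_i(k)v_k+\epsilon_i,\qquad 1\le i\le n,
\end{equation}
where the $w_i$ are non-random probability vectors and the noise vectors $\epsilon_i$ are independent. In the semi-supervised problem of Jiang and Ke \cite{JK}, each index in a set $S$ of size $N$ also has an observed label $\pi_i$. This is a probability vector such that
\begin{equation}\label{model2}
w_i=(b\circ\pi_i)/(\pi_i'b),\qquad i\in S,
\end{equation}
where $\circ$ is the entrywise product and $b\in\R^K$ is an unknown unit vector with positive entries.

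Without labels, a standard algorithm is successive projection. Its error bounds \cite{GV,SPA} are governed by the noise in individual points and do not decay with the sample size. Labels make averaging possible. Jiang and Ke estimate $b$ by an eigenvector $\hat b$ and then estimate the vertex matrix $V=[v_1,\ldots,v_K]'$ by regression. Their main theorem \cite[Theorem~3.1]{JK} states that, under regularity conditions, if
\begin{equation}\label{JK-N}
N>c_6^{-2}\sigma_n^2\bigl(K^2+C_{\mathrm{err}}^2K^{1.5}\log n\bigr),
\end{equation}
then with probability $1-O(1/n)$,
\begin{equation}\label{JK-rate}
\|\widehat V-V\|\le \|V\|\cdot\tilde C_5N^{-1/2}K^{1.25}\sigma_n\sqrt{\log n}\,\bigl(\sqrt K+\log n\bigr)^{1/2}.
\end{equation}
Here $\sigma_n$ is the noise level, $C_{\mathrm{err}}\ge1$ is an absolute constant, and $c_6,\tilde C_5$ depend only on the constants in the regularity conditions.

The only earlier proof we know is in Appendices A and C--E of \cite{JK}. It applies a Davis--Kahan theorem \cite{YWS}, for which it needs upper and lower bounds on the singular values of a signal matrix, and a lemma on translates of $V$. Six further estimates carry the error of $\hat b$ over to the regression design. The noise is handled by the Hanson--Wright inequality \cite{RV} and a maximal inequality.

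We instead measure $\hat b$ relative to $b$, writing $\hat b\propto b\circ(\one-\delta)$ with $\delta\perp\one$. In these coordinates, the signal matrix is exactly the product of two matrices that the assumptions bound from below. To bound $\delta$, it is then enough to note that $\hat b$ fits at least as well as $b$. Moreover, the estimated design is the true design multiplied on each side by a diagonal matrix close to the identity. The remaining difficulty is that $\delta$ depends on the noise used in the regression. A geometric series separates the two. We take this device from kernel methods, in particular from Shalev-Shwartz, Shamir and Sridharan \cite{SSS}.

Our contributions are as follows.
\begin{itemize}\itemsep1pt
\item \emph{Proof}: We derive \eqref{JK-rate} from elementary norm inequalities, Jensen's inequality and Markov's inequality. No result of \cite{JK} is assumed.
\item \emph{Rate}: We obtain an explicit bound for every simplex, every dimension and every noise level. It replaces $(\sqrt K+\log n)^{1/2}$ in \eqref{JK-rate} by $K^{1/4}$, under a weaker condition than \eqref{JK-N}.
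\item \emph{Correction}: In \cite{JK}, thin simplices are meant to be excluded by a lower bound on the $(K-1)$th singular value of $V$. This works only if $V$ is centered. We prove the theorem with that reading, and show that the uncentered version is false.
\end{itemize}

\noindent\textbf{Notations}: Sums over $i$ run over $S$. The matrices $X,W,\Pi,Z$ have rows $x_i',w_i',\pi_i',\epsilon_i'$ for $i\in S$, so $X=WV+Z$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_k(\cdot)$ for the $k$th largest singular value, $\otimes$ for the Kronecker product, and $\one$ for an all-ones vector. Note that $\|w_i\|\le1$. The centered vertex matrix is $\widetilde V=(I-K^{-1}\one\one')V$, and
\[
\rho:=\lambda_{K-1}(\widetilde V)=\min\{\|V'y\|:\ y\perp\one,\ \|y\|=1\}>0.
\]

\section{The SSVH Method in Relative Coordinates}\label{sec:method}

\subsection{The oracle case}

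Suppose $\Pi$ has rank $K$. Let $H=I-\Pi(\Pi'\Pi)^{-1}\Pi'$, fix a non-random unit vector $\alpha\in\R^N$, and put $h=H\alpha$. Both choices of $\alpha$ in \cite{JK} are allowed, since they depend only on $\Pi$. All we use is that $\Pi'h=0$ and $\|h\|\le1$. With $\bar w=N^{-1}\sum_iw_i$, define
\[
g=h\circ(\Pi b),\qquad \Sigma=\frac1N\sum_i g_i(w_i-\bar w)(w_i-\bar w)'.
\]
The matrix $\Sigma$ is called $\Sigma(\alpha)$ in \cite{JK}. Without noise, $b$ is recovered as the null vector of $J=(WV)'\diag(h)\Pi$. The next lemma condenses the algebra behind Theorems~2.1--2.2 of \cite{JK}.

\begin{lemma}[Factorization]\label{lem:factor}
We have $J\diag(b)=NV'\Sigma$ and $\Sigma\one=0$. Consequently, $Jb=0$, and
\[
\|J(b\circ y)\|\ge N\rho\,\lambda_{K-1}(\Sigma)\|y\|\qquad\text{for all }y\perp\one.
\]
\end{lemma}

\begin{proof}
Model~\eqref{model2} says that $\Pi\diag(b)=\diag(\Pi b)W$. Hence
\begin{equation}\label{key}
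\diag(h)\Pi\diag(b)=\diag(g)W.
\end{equation}
Summing the rows gives $g'W=h'\Pi\diag(b)=0$, and so $g'\one=g'W\one=0$. The terms of $\Sigma$ containing $\bar w$ therefore vanish. Thus $N\Sigma=W'\diag(g)W$ and $N\Sigma\one=W'g=0$. Multiplying \eqref{key} on the left by $V'W'$ gives the factorization. Finally, $\Sigma$ is symmetric and $\Sigma\one=0$. It therefore maps $\one^\perp$ into itself, with smallest singular value $\lambda_{K-1}(\Sigma)$ on that subspace. The inequality follows from the definition of $\rho$.
\end{proof}

\subsection{The real case}

With noise, the estimator \cite[Algorithm~1]{JK} has two steps.
\begin{enumerate}\itemsep1pt
\item Form $\widehat J=X'\diag(h)\Pi$. Let $\hat b$ be a unit eigenvector for the smallest eigenvalue of $\widehat J'\widehat J$, with sign chosen so that $\one'\hat b\ge0$. Thus $\hat b$ minimizes $\|\widehat Jx\|$ over unit vectors $x$.
\item Let $\widehat W$ have rows $(\hat b\circ\pi_i)'/\|\hat b\circ\pi_i\|_1$, and return $\widehat V=(\widehat W'\widehat W)^{-1}\widehat W'X$.
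\end{enumerate}
Both steps are simple in relative coordinates. For the first, \eqref{key} gives
\begin{equation}\label{Jhat}
(\widehat J-J)\diag(b)=E,\qquad\text{where } E:=\sum_i g_i\epsilon_iw_i'.
\end{equation}
For the second, if $\hat b=t\,b\circ(\one-\delta)$ with $t>0$ and $\|\delta\|<1$, then $\hat b\circ\pi_i$ is a positive multiple of $w_i\circ(\one-\delta)$. Hence
\begin{equation}\label{What}
\widehat W=\diag(\one-W\delta)^{-1}\,W\,\diag(\one-\delta).
\end{equation}

To handle the denominators in \eqref{What}, define $\phi(x)=(1,\,x,\,x\otimes x,\,x\otimes x\otimes x,\ldots)\in\ell^2$ for $x\in\R^K$ with $\|x\|\le1/2$. Up to scaling, this is the feature map used in \cite{SSS}. Summing a geometric series gives
\begin{equation}\label{phi}
\phi(x)'\phi(y)=\sum_{m\ge0}(x'y)^m=\frac1{1-x'y},\qquad \|\phi(x)\|^2\le\frac43.
\end{equation}

\section{Theoretical Results}\label{sec:main}

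We use Assumptions 3.1(b,c), 3.2 and 3.3 of \cite{JK}, restated below. Their Assumption~3.1(a), which concerns $V$, is needed only for Corollary~\ref{cor:JK}.

\begin{assumption}\label{as:design}
For some $c_2,c_3>0$, $\lambda_K(\Pi)\ge c_2\|\Pi\|$ and $\min_kb_k\ge c_3\max_kb_k$.
\end{assumption}

\begin{assumption}\label{as:noise}
For some $\sigma_n>0$, $\E\exp(t\epsilon_{ij})\le\exp(t^2\sigma_n^2/2)$ for all $i\in S$, $j\le d$ and $t\in\R$.
\end{assumption}

\begin{assumption}\label{as:Sigma}
For some $c_4>0$, $\lambda_{K-1}(\Sigma)\ge c_4/\sqrt{KN}$.
\end{assumption}

As in \cite{JK}, we separate a deterministic bound from a probabilistic one. Here the noise enters through only one kind of inequality:
\begin{equation}\label{noise}
\Bigl\|\sum_i a_i\epsilon_i'\Bigr\|_F\le\tau\Bigl(\sum_i\|a_i\|^2\Bigr)^{1/2},
\end{equation}
where the $a_i$ lie in a Euclidean space or in $\ell^2$.

\begin{lemma}[Deterministic bound]\label{lem:det}
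Let Assumptions~\ref{as:design} and \ref{as:Sigma} hold, and let $0\le\tau\le c_3c_4\rho\sqrt N/10$. Suppose \eqref{noise} holds for each of the three families
\[
a_i=g_i,\qquad a_i=g_iw_i,\qquad a_i=\phi(w_i/2)\otimes w_i.
\]
Then $\widehat V$ is well defined, and
\[
\|\widehat V-V\|\le\frac1{c_2^2c_3^2}\Bigl(\frac{12\|V\|}{c_3c_4\rho}+5K\Bigr)\frac{\tau}{\sqrt N}.
\]
\end{lemma}

\begin{lemma}[Noise bound]\label{lem:noise}
Let Assumption~\ref{as:noise} hold. For any non-random family $(a_i)$, inequality \eqref{noise} holds for $\tau=2\sigma_n\sqrt{d\log n}$ with probability at least $1-\sqrt2/n$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:det} and \ref{app:noise}. Applying the second to the three families in the first, with total failure probability at most $3\sqrt2/n<5/n$, proves our main theorem.

\begin{thm}\label{thm:main}
In Models \eqref{model1}--\eqref{model2}, let Assumptions~\ref{as:design}--\ref{as:Sigma} hold, and let
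\[
N\ge400\,(c_3c_4\rho)^{-2}\sigma_n^2\,d\log n.
\]
Then with probability at least $1-5/n$,
\begin{equation}\label{main}
\|\widehat V-V\|\le\frac1{c_2^2c_3^2}\Bigl(\frac{24\|V\|}{c_3c_4\rho}+10K\Bigr)\sigma_n\sqrt{\frac{d\log n}{N}}.
\end{equation}
\end{thm}

In \cite{JK}, the noise assumption and the proofs take $d=K$. Their theorem is therefore contained in the following special case.

\begin{cor}[The theorem of Jiang and Ke]\label{cor:JK}
In Models \eqref{model1}--\eqref{model2} with $d\le K$, let Assumptions~\ref{as:design}--\ref{as:Sigma} hold, and suppose that for some $c_1>0$,
\begin{equation}\label{thick}
\|V\|\ge c_1,\qquad \lambda_{K-1}(\widetilde V)\ge c_1\|V\|.
\end{equation}
Put
\[
c_6=\frac{c_1^2c_3c_4}{20},\qquad \tilde C_5=\frac1{c_2^2c_3^2}\Bigl(\frac{24}{c_1^2c_3c_4}+\frac{10}{c_1}\Bigr).
\]
If $N\ge c_6^{-2}\sigma_n^2K\log n$, then with probability at least $1-5/n$,
\begin{equation}\label{sharper}
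\|\widehat V-V\|\le\|V\|\cdot\tilde C_5N^{-1/2}K^{1.5}\sigma_n\sqrt{\log n}.
\end{equation}
In particular, \eqref{JK-N} implies \eqref{JK-rate} with that probability.
\end{cor}

\begin{proof}
By \eqref{thick}, $\rho\ge c_1^2$, so Theorem~\ref{thm:main} applies. Substituting $\rho\ge c_1^2$, $K\le K\|V\|/c_1$ and $d\le K$ into \eqref{main} gives \eqref{sharper}. Finally, \eqref{JK-N} implies our condition on $N$, and $K^{1.5}\le K^{1.25}(\sqrt K+\log n)^{1/2}$.
\end{proof}

\noindent\textbf{Comparison with the original bound}: For fixed $K$, \eqref{sharper} improves on \eqref{JK-rate} by a factor $\sqrt{\log n}$. It then has the same order as the bound in \cite[Lemma~3.3]{JK} for the regression that knows $b$. Our proof also covers two cases that the original statement permits but its proof does not. First, the coordinates of $\epsilon_i$ may be dependent, whereas the Hanson--Wright step needs them to be independent. Second, $\sigma_n$ may be unbounded. The original argument bounds $\|(\widehat W-W)'Z\|$ by $\|\widehat W-W\|\|Z\|$, which is quadratic in $\sigma_n$. (The second factor $\sigma_n$ appears in Appendix~D.3 of \cite{JK} but not in their Lemma~3.2.) The expansion \eqref{phi} avoids this loss.

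\medskip
\noindent\textbf{Remark 1} \emph{(Centering)}: Assumption~3.1(a) of \cite{JK} is printed as \eqref{thick} with $\lambda_{K-1}(V)$ in place of $\lambda_{K-1}(\widetilde V)$. It is explained there as a lower bound on the volume that excludes thin simplices. The volume is determined by the singular values of $\widetilde V$ \cite[Section~3]{SPA}, so \eqref{thick} expresses that intention.

Condition~\eqref{thick} is also what the original proof relies on. That proof uses $\lambda_{K-1}(V)$ only to deduce, through its Lemma~A.1, that
\[
\lambda_K(V+\one\gamma')\ge c_1\|V\|/\sqrt2\qquad\text{for some }\gamma\in\R^K.
\]
Since $(V+\one\gamma')'y=V'y$ for $y\perp\one$, this inequality implies \eqref{thick} with $c_1/\sqrt2$ in place of $c_1$. Corollary~\ref{cor:JK} thus covers every simplex for which that deduction is valid. Appendix~\ref{app:example} shows that the deduction, and the theorem itself, can fail under the uncentered condition alone.

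\appendix

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

Put $\theta=\tau/(c_3c_4\rho\sqrt N)$, so that $\theta\le1/10$.

\subsection{Error of the eigenvector}

We use the usual basic inequality of least squares, which compares the minimizer with the truth. Since $\|g\|\le\max_kb_k\le1/(c_3\sqrt K)$, the first two cases of \eqref{noise} give
\[
\max\{\|E\one\|,\|E\|\}\le\tau/(c_3\sqrt K).
\]
Write $\hat b=b\circ(t\one-y)$ with $t\in\R$ and $y\perp\one$. As $b$ and $\hat b$ are unit vectors, $1\le|t|+\|y\|$. Minimality of $\hat b$, together with $Jb=0$ and \eqref{Jhat}, gives
\[
\|{-J(b\circ y)}+tE\one-Ey\|=\|\widehat J\hat b\|\le\|\widehat Jb\|=\|E\one\|.
\]
By Lemma~\ref{lem:factor}, Assumption~\ref{as:Sigma} and the triangle inequality,
\[
c_4\rho\sqrt{N/K}\,\|y\|\le\|J(b\circ y)\|\le\frac{\tau}{c_3\sqrt K}\,(1+|t|+\|y\|).
\]
Thus $\|y\|\le2\theta(|t|+\|y\|)$, and so $\|y\|\le\frac52\theta|t|$. This forces $t\ne0$. With $\delta=y/t$, we have
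\begin{equation}\label{delta}
\hat b=t\,b\circ(\one-\delta),\qquad \|\delta\|\le\tfrac52\theta\le\tfrac14.
\end{equation}
The convention $\one'\hat b\ge0$ gives $t>0$, so \eqref{What} holds.

\subsection{Error of the regression}

Put $c=c_2c_3$ and $s=\sqrt{N/K}$. Since $\Pi\one=\one$, we have $\lambda_K(\Pi)\le s\le\|\Pi\|$. By Assumption~\ref{as:design}, the singular values of $\Pi$ therefore lie in $[c_2s,s/c_2]$. Each $\pi_i'b$ lies between $\min_kb_k$ and $\max_kb_k$, so the singular values of $W=\diag(\Pi b)^{-1}\Pi\diag(b)$ lie in $[cs,s/c]$.

All entries of $\delta$ and $W\delta$ are at most $\|\delta\|\le1/4$ in absolute value. From \eqref{What} and its rearrangement
\[
\widehat W-W=\diag(\one-W\delta)^{-1}\bigl[\diag(W\delta)W-W\diag(\delta)\bigr],
\]
we read off
\begin{equation}\label{Wbounds}
\lambda_K(\widehat W)\ge\tfrac35cs,\qquad \|\widehat W-W\|\le\tfrac83\|\delta\|\,s/c.
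\end{equation}
In particular, $\widehat V$ is well defined.

By \eqref{phi}, $1/(1-w_i'\delta)=\phi(2\delta)'\phi(w_i/2)$. Hence \eqref{What} gives
\[
(\widehat W'Z)_{kj}=(1-\delta_k)\,\phi(2\delta)'\sum_i\phi(w_i/2)\,w_i(k)\,\epsilon_{ij}.
\]
The sum no longer involves $\delta$. Apply the Cauchy--Schwarz inequality to each entry, sum the squares, and use the third case of \eqref{noise}:
\begin{equation}\label{cross}
\|\widehat W'Z\|_F\le\tfrac54\,\|\phi(2\delta)\|\,\Bigl\|\sum_i\bigl(\phi(w_i/2)\otimes w_i\bigr)\epsilon_i'\Bigr\|_F
\le\tfrac54\sqrt{\tfrac43}\cdot\tau\sqrt{\tfrac43N}=\tfrac53\tau\sqrt N.
\end{equation}

Finally, $\widehat V-V=(\widehat W'\widehat W)^{-1}\widehat W'[(W-\widehat W)V+Z]$. By \eqref{delta}--\eqref{cross},
\[
\|\widehat V-V\|\le\frac{\|\widehat W-W\|\,\|V\|}{\lambda_K(\widehat W)}+\frac{\|\widehat W'Z\|}{\lambda_K(\widehat W)^2}
\le\frac1{c^2}\Bigl(\frac{100}{9}\,\theta\|V\|+\frac{125}{27}\,\frac{K\tau}{\sqrt N}\Bigr).
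\]
Since $100/9<12$ and $125/27<5$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

This is a standard sub-Gaussian computation; compare \cite[Theorem~2.6]{Wain}. The claim is trivial if all $a_i$ vanish, so rescale to $\sum_i\|a_i\|^2=1$. Put $p_l=\sum_ia_i(l)^2$ and discard the coordinates with $p_l=0$. Define
\[
\xi_{lj}=\frac{\sum_ia_i(l)\epsilon_{ij}}{\sigma_n\sqrt{p_l}},\qquad
Q=\frac{\|\sum_ia_i\epsilon_i'\|_F^2}{\sigma_n^2d}=\sum_{l,j}\frac{p_l}{d}\,\xi_{lj}^2.
\]
Independence over $i$ gives $\E e^{t\xi_{lj}}\le e^{t^2/2}$ for all $t$. If $G$ is an independent standard normal variable, then
\[
\E e^{\xi_{lj}^2/4}=\E e^{G\xi_{lj}/\sqrt2}\le\E e^{G^2/4}=\sqrt2.
\]
The weights $p_l/d$ sum to one over $(l,j)$, so Jensen's inequality gives $\E e^{Q/4}\le\sqrt2$. By Markov's inequality, $\mathbb P(Q>4\log n)\le\sqrt2/n$. \qed

\section{A Counterexample without Centering}\label{app:example}

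This appendix supports Remark~1 and is not used in the proofs above. Take $K=d=3$, $S=\{1,\ldots,6\}$, $b=\one/\sqrt3$ and $\sigma_n=1/n$, with $n\to\infty$. Let
\[
\Pi'=W'=\begin{pmatrix}1&0&0&\frac12&\frac12&0\\[2pt]0&1&0&\frac12&0&\frac12\\[2pt]0&0&1&0&\frac12&\frac12\end{pmatrix},
\qquad
V=\begin{pmatrix}1&1&0\\1&-1&0\\1&0&4\sigma_n\end{pmatrix},
\]
and let $\epsilon_i=(0,0,\sigma_n\zeta_i)'$, where the $\zeta_i$ are independent uniform signs.

Take $\alpha=h=(1,1,1,-1,-1,-1)'/\sqrt6$. This is the default choice in \cite{JK}, namely the unit vector that maximizes $\|\Pi'\diag(H\alpha)\Pi\|_F$. Indeed, a nonzero $u$ with $\Pi'u=0$ is determined by its last three entries $m\in\R^3$, and
\[
\frac{\|\Pi'\diag(u)\Pi\|_F^2}{\|u\|^2}=\frac{3\|m\|^2+(\one'm)^2}{4\bigl(5\|m\|^2+(\one'm)^2\bigr)},
\]
which is largest exactly when $m$ is proportional to $\one$.

We have $\Pi'\Pi=(5I+\one\one')/4$ and $\Sigma=(I-\one\one'/3)/(8\sqrt{18})$. Assumptions~\ref{as:design}--\ref{as:Sigma} therefore hold with $c_2=\sqrt{5/8}$, $c_3=1$ and $c_4=1/8$. The vertices are affinely independent, and the singular values of $V$ tend to $\sqrt3,\sqrt2,0$. For large $n$, the uncentered version of \eqref{thick} thus holds with $c_1=1/2$, and \eqref{JK-N} holds for any fixed $c_6$. However, the direction $(1,1,-2)'$ shows that $\rho\le4\sigma_n$.

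With probability $1/64$, $(\zeta_1,\ldots,\zeta_6)=(-1,-1,1,-1,-1,-1)$. On this event,
\[
\sqrt6\,\widehat J=\begin{pmatrix}0&0&0\\ \frac34&-\frac34&0\\[2pt]-\sigma_n&-\sigma_n&4\sigma_n\end{pmatrix},
\qquad\text{so}\qquad \hat b=\tfrac13(2,2,1)'.
\]
The first four rows of $\widehat W$ agree with those of $W$, and the last two are $(\frac23,0,\frac13)$ and $(0,\frac23,\frac13)$. The second column of $X$ is $(1,-1,0,0,\frac12,-\frac12)'$. Regressing it on $\widehat W$ gives $\frac{12}{13}(1,-1,0)'$. Hence
\[
\mathbb P\bigl(\|\widehat V-V\|\ge\sqrt2/13\bigr)\ge1/64\qquad\text{for all }n\ge6,
\]
while the right side of \eqref{JK-rate} tends to zero. So \eqref{JK-rate} cannot hold with probability $1-O(1/n)$.

\section{Limitations}\label{app:limits}

Assumption~\ref{as:Sigma} is restrictive for large $K$. The sum of the singular values of $N\Sigma=\sum_ig_iw_iw_i'$ is at least $(K-1)c_4\sqrt{N/K}$ and at most $\sum_i|g_i|\le\sqrt{N/K}/c_3$. Therefore $(K-1)c_3c_4\le1$. Here and in \cite{JK}, $K$ can grow only if $c_3c_4$ shrinks. Our proof does not use this fact, and the explicit bound \eqref{main} remains valid when $c_2,c_3,c_4$ depend on $K$ or $n$. We do not claim that its dependence on these quantities is optimal.

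\end{document}
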